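\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\tP}{\widetilde{\Pi}}
\newcommand{\fB}{f_{\mathrm{B}}}
\newcommand{\fE}{f_{\mathrm{E}}}
\allowdisplaybreaks

\title{The Exact Advantage of Locally Adaptive Boosting over\\ Parallel Histogram Transform Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, how much locally stopped boosting gains over parallel ensembles of histogram transform regressors when the target has H\"older exponents $\alpha_k$ on regions of volumes $m_k$. Hang (2021) bounded this gain from below for sample sizes under a finite threshold. With $r_k=n^{-2\alpha_k/(2\alpha_k+d)}$, we prove that the best parallel ensemble has worst-case excess risk of order $\max_k m_k^{d/(2\alpha_k+d)}r_k$. This holds even if an oracle, who knows the target and has seen the data, chooses all the transforms and gives them signed weights of moderate total size. A data-driven version of the adaptive boosting histogram transform attains the minimax order $\sum_k m_kr_k$. The resulting gain is at least the square of the earlier one, holds for all large $n$, and cannot be improved. When the error is assessed region by region, the gain is a power of $n$. Finally, away from the boundary, the same algorithm is within a constant factor of the best averaging ensemble for every bounded target and every sample size.
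\end{abstract}

\section{Introduction}\label{sec:intro}

Ensemble methods build an accurate predictor from many crude ones. In a parallel ensemble, such as bagging \cite{Breiman}, the base learners are fitted separately and then combined. In a sequential ensemble, such as gradient boosting \cite{Friedman}, each learner is fitted to the residuals of its predecessors. Histogram transforms, which are rotated and shifted cubic grids, have been used as base learners of both kinds \cite{HLLW,CHYL}, so they allow the two designs to be compared directly.

Hang \cite{Hang} made this comparison for targets with H\"older exponents $\alpha_1<\dots<\alpha_K\le1$ on concentric cubic shells of volumes $m_1,\dots,m_K$. That paper introduces the \emph{adaptive boosting histogram transform} (ABHT), which stops at different bin widths in different places. Its Theorem 1 bounds the excess risk by a multiple of
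\begin{equation}\label{eq:old}
\sum_{k=1}^K m_k\,n^{-\frac{2\alpha_k-\delta d/(1+\delta)}{(2+2\delta)\alpha_k+d}},\qquad\delta>0.
\end{equation}
Its Theorem 2 is a lower bound for the \emph{parallel ensemble histogram transform} (PEHT) with equal weights and bin widths fixed in advance. Its main result, Theorem 3, concludes that ABHT is better by a factor $n^{10d^2\delta/(2\alpha_{k^*}+d)^2}$ as long as $n\le N(\delta)$, where $k^*$ indexes the dominant region. Inserting the value of $N(\delta)$ shows that this factor never exceeds a multiple of
\begin{equation}\label{eq:oldgain}
m_{k^*}^{-\alpha_{k^*}/(2\alpha_{k^*}+d)}.
\end{equation}
This leaves open the true size of the gain, what happens for large $n$, and whether cross-validation or reweighting of the parallel ensemble would remove the gain. Our contributions answer these questions.

\textit{(i)} We find the exact order of the worst-case risk of parallel ensembles. The lower bound holds simultaneously for all signed combinations of all histogram transform regressors, provided the $\ell_1$-norm of the weights is at most a small power of $n$. It therefore covers cross-validation, stacking, selection of the best transforms and Richardson extrapolation.

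\textit{(ii)} We find the exact order of the gain for all large $n$. It is at least a multiple of the square of \eqref{eq:oldgain}. For this we show that a version of ABHT attains \eqref{eq:old} with $\delta=0$ and without logarithms, knowing neither the regions nor the exponents. The regions need not be shells, and in the interior the exponents may exceed one. For fixed regions the gain in global risk stays bounded, but the gain in regional risk is a power of $n$.

\textit{(iii)} We compare the methods on each individual target. Away from the boundary, no averaging ensemble beats the boosting algorithm by more than a constant factor on any bounded target. On some fixed targets of the kind considered in \cite{Hang}, every averaging ensemble loses by a factor $n^{d/(d+4)-o(1)}$.

Section \ref{sec:prelim} gives the setting and Section \ref{sec:methods} the two methods. The main results and their relation to earlier work are in Section \ref{sec:main}. Section \ref{sec:error} states the underlying error bounds, Section \ref{sec:examples} gives two examples, and Section \ref{sec:proofs} contains the proofs.

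\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $\X=[0,1]^d$ and $\X_\eta=[\eta,1-\eta]^d$. We write $\mu$ for Lebesgue measure, $|x|$ for the Euclidean norm, and $U^{\oplus t}$ for the closed $t$-neighbourhood of $U$ in $\R^d$. The norm of $L_2(U,\mu)$ is $\|\cdot\|_U$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $U=\X$. We put $\bar g=\int_\X g$. Cubes are axis-parallel. The dyadic cubes $Q$ of depth $l(Q)=l$ have side $h_Q=2^{-l}$ and partition $\X$.

The positive constants $c,C,n_0$, and those implied by $\asymp$, may change from line to line. Unless stated otherwise, they depend only on $d$ and on the parameters $\sigma,c_L,K,(\alpha_k),\kappa$ introduced below. In particular they do not depend on the regions.

\subsection{Least Squares Regression}

We observe $n\ge4$ independent copies $(X_i,Y_i)$ of
\[
Y=f(X)+\varepsilon,\qquad |f|\le1.
\]
As in \cite{Hang}, $X$ is uniform on $\X$. The noise is independent of $X$, has variance $\sigma^2>0$, and satisfies $\E e^{t\varepsilon}\le e^{t^2/2}$ for all real $t$. After rescaling by a known constant, this covers centred bounded noise and Gaussian noise. The excess least squares risk of a predictor $g$ is $\|g-f\|^2$. Expectations include any randomness of the algorithm.

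\subsection{Histogram Transform (HT) Regressors}

A \emph{transform} of width $h>0$ is a map $H(x)=Rx/h+b$ with $R\in SO(d)$ and $b\in[0,1]^d$. The level sets of $\lfloor H\rfloor$ in $\R^d$ are its \emph{bins}, and their nonempty intersections with $\X$ are its \emph{cells}. A cell is \emph{full} if it is an entire bin. Let $A_H(x)$ be the cell of $x$ and let $N_A$ be the number of sample points in $A$.

For responses $y=(y_i)$, the function $\hP_Hy$ equals on each cell the average of the responses in that cell, and equals zero on empty cells. For a function $g$ we use the responses $g(X_i)$. The \emph{HT regressor} is $\hP_HY$. Let $\Pi_Hg$ be the cellwise Lebesgue average of $g$, and set
\[
\tP_Hg=\sum_A(1-q_A)\one_A\Pi_Hg,\qquad q_A=(1-\mu(A))^n.
\]

In a \emph{random transform} of width $h$, the parameters $R$ and $b$ are independent and uniformly distributed. Put $\K_h=\E\,\Pi_H$. Given $R$, the fractional part of $H(x)$ is uniform. Hence the same construction on $\R^d$, with bins in place of cells, gives the convolution
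\begin{equation}\label{eq:conv}
\K_h^\circ g(x)=\E g(x+hZ),\qquad Z=R^\top(b'-b''),
\end{equation}
where $b',b''$ are independent and uniform on $[0,1]^d$. The vector $Z$ is symmetric, has a density, and satisfies $|Z|\le\sqrt d$. We have $\K_hg(x)=\K_h^\circ g(x)$ whenever $\{x\}^{\oplus\sqrt dh}\subset\X$.

\subsection{Local H\"older Smoothness}

Fix $c_L>0$. We write $f\in C^\alpha(B)$ if for each $x\in B$ some polynomial $p_x$ of degree less than $\alpha$ satisfies $|f(y)-p_x(y)|\le c_L|y-x|^\alpha$ for all $y\in B$. For $\alpha\le1$ this is the usual H\"older condition.

\begin{assumption}\label{as:smooth}
We are given Borel sets $\X=B_1\supset\dots\supset B_K\supset B_{K+1}=\emptyset$ and exponents $0<\alpha_1<\dots<\alpha_K$, with $B_k\subset(0,1)^d$ whenever $\alpha_k>1$. The class $\F$ consists of all $f$ with $|f|\le1$ and $f\in C^{\alpha_k}(B_k)$ for every $k$.
\end{assumption}

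Let $\Delta B_k=B_k\setminus B_{k+1}$ and $m_k=\mu(\Delta B_k)$, and define
\[
\hh_k=n^{-\frac1{2\alpha_k+d}},\qquad r_k=\hh_k^{2\alpha_k}=\frac1{n\hh_k^d},\qquad s_k=(nm_k)^{-\frac1{2\alpha_k+d}}\ge\hh_k.
\]
To express the risks through the volumes alone, we need the regions to be wider than the relevant bins.

\begin{assumption}\label{as:thick}
For a fixed $\kappa>0$, each $\Delta B_k$ is a nonempty union of possibly overlapping cubes of a common side $w_k\ge n^\kappa s_k$.
\end{assumption}

The regions may depend on $n$. The shells of \cite{Hang} satisfy both assumptions for all large $n$, with any $\kappa<1/(d+2)$.

Among the cubes in Assumption \ref{as:thick}, choose a maximal family with disjoint interiors and call its union $U_k$. The family has at most $m_k/w_k^d$ members, and their closed threefold dilates cover $\Delta B_k$. Hence
\begin{equation}\label{eq:thick}
\mu(U_k)\ge3^{-d}m_k,\qquad\mu(\Delta B_k^{\oplus t})\le Cm_k(1+t/w_k)^d.
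\end{equation}
The two rates in this paper are
\[
\Phi_n=\sum_km_kr_k,\qquad
\Psi_n=\max_km_k^{\frac d{2\alpha_k+d}}r_k=\max_km_ks_k^{2\alpha_k}=\max_k\frac1{ns_k^d}.
\]

\section{Histogram Transform Ensemble Methods for Regression}\label{sec:methods}

\subsection{ABHT with Validated Local Stopping}

Split the sample into $n_1=\lceil n/2\rceil$ training points and $n_2=\lfloor n/2\rfloor$ validation points. Let $L=\lfloor(\log_2n)/d\rfloor$.

\paragraph{Boosting.} Stage $l\in\{0,\dots,L\}$ starts from $F_{l,0}=0$ and runs the rounds $j=1,\dots,l+1$ on the training points:
\begin{equation}\label{eq:boost}
F_{l,j}=F_{l,j-1}+\frac1n\sum_{t=1}^n\hP_{H_{l,j,t}}\bigl(Y-F_{l,j-1}\bigr).
\end{equation}
Here the $H_{l,j,t}$ are independent random transforms of width $2^{-l}$. Let $F^{\mathrm c}_{l,j}$ be $F_{l,j}$ clipped to $[-1,1]$.

\paragraph{Local stopping.} A \emph{stopping tree} $\mathcal T$ is a set of dyadic cubes of depth at most $L$ that is closed under taking parents, together with labels $j_Q\in\{0,\dots,l(Q)+1\}$. Its size is $|\mathcal T|=\sum_{Q\in\mathcal T}(1+j_Q)$. It predicts $F_{\mathcal T}(x)=F^{\mathrm c}_{l(Q),j_Q}(x)$, where $Q$ is the smallest member that contains $x$ and has a positive label. If there is no such member it predicts zero. The output is $\fB=F_{\widehat{\mathcal T}}$, where $\widehat{\mathcal T}$ minimizes
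\begin{equation}\label{eq:select}
\sum_{i\text{ in the validation set}}\bigl(Y_i-F_{\mathcal T}(X_i)\bigr)^2+2^{d+3}|\mathcal T|.
\end{equation}
Dynamic programming over pairs of a cube and an inherited predictor finds a minimizer in polynomial time.

This algorithm keeps the local bin widths and local early stopping of \cite{Hang}, and we also call it ABHT. It differs in three ways. We analyse the recursion \eqref{eq:boost} itself rather than an empirical risk minimizer, the shrinkage between stages is zero, and the stopping regions are chosen by \eqref{eq:select}. All our upper bounds concern this version.

\subsection{Parallel Ensembles}

Parallel ensembles use all $n$ observations. For $W\ge1$, consider the random set of functions
\[
\mathcal E_W=\Bigl\{\sum_{t=1}^Ta_t\hP_{H_t}Y:\ T\in\mathbb N,\ H_1,\dots,H_T\text{ arbitrary transforms},\ \sum_t|a_t|\le W\Bigr\}.
\]
Every PEHT belongs to $\mathcal E_1$, however its parameters were selected.

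An \emph{averaging ensemble} is $\fE=\sum_ta_t\hP_{H_t}Y$, where the $a_t\ge0$ sum to one and $H_t$ is a random transform of width $h_t\in[n^{-1/d},1]$, drawn independently of the data. The numbers $T,a_t,h_t$ are deterministic but may depend on $f$. Equal weights give the PEHT of \cite{HLLW,Hang}.

Finally, let $j^*=\lceil\alpha_K/2\rceil$, and let $b_1,\dots,b_{j^*}$ solve the Vandermonde system $\sum_ib_ii^{-2p}=\one\{p=0\}$, $0\le p<j^*$. The \emph{extrapolated ensemble} of width $h$ is
\[
g_h=\sum_{i=1}^{j^*}\frac{b_i}n\sum_{t=1}^n\hP_{H_{i,t}}Y,
\]
with independent random transforms $H_{i,t}$ of width $h/i$. It lies in $\mathcal E_{W_0}$, where $W_0=\sum_i|b_i|$. If $\alpha_K\le2$, it is an ordinary PEHT and $W_0=1$.

\section{Main Results}\label{sec:main}

\subsection{Local Adaptivity of ABHT}

The error of ABHT inside a smooth region is not affected by roughness elsewhere.

\begin{proposition}\label{prop:local}
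Let Assumption \ref{as:smooth} hold, and let $V\subset\X$ and $\eta>0$ satisfy $V^{\oplus\eta}\cap\X\subset B_k$. Then for $n\ge n_0(\eta)$,
\[
\sup_{f\in\F}\E\|\fB-f\|_V^2\le C\mu(V^{\oplus\eta})\,r_k.
\]
\end{proposition}

\subsection{Upper Bound for ABHT}

Write $\mathfrak R_{\mathrm B}=\sup_{f\in\F}\E\|\fB-f\|^2$.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:smooth} hold, and let $\mathcal N_k$ be the number of dyadic cubes of side greater than $\hh_k$ that meet $\Delta B_k$. Then $\mathfrak R_{\mathrm B}\le Cn^{-1}\sum_k\mathcal N_k$. If Assumption \ref{as:thick} also holds, then
\[
\mathfrak R_{\mathrm B}\le C\,\Phi_n.
\]
In that case, for Gaussian noise and $n\ge n_0$, every estimator has worst-case excess risk at least $c\,\Phi_n$ over $\F$.
\end{theorem}

\subsection{Lower Bound for Parallel Ensembles}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:smooth} and \ref{as:thick} hold, let $n\ge n_0$, and let $1\le W\le n^{\kappa/3}$. There is an $f\in\F$ such that, with probability at least $1-C/n$,
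\[
\inf_{g\in\mathcal E_W}\|g-f\|^2\ge c\,\Psi_n.
\]
Conversely, $\sup_{f\in\F}\E\|g_h-f\|^2\le C\,\Psi_n$ for $h=\min_ks_k$.
\end{theorem}

The infimum is taken after the data have been drawn and with knowledge of $f$. For $\alpha_K\le2$, all of this freedom improves the worst case by at most a constant factor over a PEHT with one well-chosen width.

\subsection{Comparison of ABHT and Parallel Ensembles}\label{sec:compare}

Write $\mathfrak R_{\mathrm E}(W)=\sup_{f\in\F}\E\inf_{g\in\mathcal E_W}\|g-f\|^2$. The next theorem is our main result.

\begin{theorem}\label{thm:gap}
Let Assumption \ref{as:smooth} hold.

\textup{(i) Global risk.} Let Assumption \ref{as:thick} hold, and let $k^*$ maximize $m_kr_k$. For all $n\ge n_0$ and $1\le W\le n^{\kappa/3}$,
\[
\frac{\mathfrak R_{\mathrm E}(W)}{\mathfrak R_{\mathrm B}}\ \ge\ c\,\frac{\Psi_n}{\Phi_n}\ \ge\ \frac cK\,m_{k^*}^{-\frac{2\alpha_{k^*}}{2\alpha_{k^*}+d}}.
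\]
If moreover the noise is Gaussian and $W\ge W_0$, then $\mathfrak R_{\mathrm E}(W)/\mathfrak R_{\mathrm B}\asymp\Psi_n/\Phi_n$.

\textup{(ii) Regional risk.} Let $K\ge2$. Fix the regions, a number $W\ge W_0$, and closed cubes $V_k$ in the interior of $\Delta B_k$, and allow the constants to depend on them. Put $\mathcal L(g,f)=\max_k\|g-f\|_{V_k}^2/r_k$. There is a $\gamma>0$ such that for all $n\ge n_0$,
\[
\sup_{f\in\F}\E\,\mathcal L(\fB,f)\le C,\qquad
\sup_{f\in\F}\E\inf_{g\in\mathcal E_W}\mathcal L(g,f)\ge c\,n^\gamma.
\]
If $\alpha_K\le d/2$, the second supremum is of exact order $n^\gamma$ with
\begin{equation}\label{eq:gamma}
\gamma=\max_k\frac{2\alpha_k}{2\alpha_k+d}\Bigl(\frac d{2\alpha_k+d}-\frac d{2\alpha_K+d}\Bigr).
\end{equation}
\end{theorem}

For fixed regions, $\Psi_n/\Phi_n\to m_1^{-2\alpha_1/(2\alpha_1+d)}$. Thus the global advantage persists as $n\to\infty$, but it is a factor determined by the volume of the roughest region and not a faster rate. Part (ii) shows where the rates do differ: no parallel ensemble is optimal on all regions at once. When $d\ge2$, formula \eqref{eq:gamma} covers all exponents considered in \cite{Hang}.

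Theorem \ref{thm:gap} compares worst cases. The next result holds for each target separately and assumes no smoothness.

\begin{theorem}\label{thm:dominance}
For each $\eta\in(0,1/4]$ there is a constant $C_\eta$, depending only on $\eta,d,\sigma$, such that for every $n\ge4$, every measurable $f$ with $|f|\le1$ and every averaging ensemble,
\[
\E\|\fB-f\|_{\X_\eta}^2\le C_\eta\,\E\|\fE-f\|^2.
\]
If $f$ is constant outside $\X_\eta$, the norm on the left may be taken over all of $\X$.
\end{theorem}

\subsection{Comments and Discussions}

Spatial adaptation is classical for wavelets \cite{DJ}, variable bandwidths \cite{LMS} and dyadic CART \cite{Donoho}. Cai and Low \cite{CL} study risks over neighbourhoods. For trees, local adaptation has been proved for Bayesian CART \cite{RR} and for online chaining trees with exponents at most one \cite{LGW}. Xu, Ghosh and Tan \cite{XGT} treat optimal trees on piecewise Besov classes with exponents at most one, through an oracle inequality with a logarithmic factor. They allow sparsity and anisotropy, which we do not.

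Theorem \ref{thm:upper} supplies the sharp benchmark for our comparison, and its ingredients have precedents. Refitting residuals is known to raise the order of a smoother \cite{BY,PLH}. Averages of histograms are boosted in \cite{HHCYL}. The criterion \eqref{eq:select} is a code-length penalty in the sense of Barron \cite{Barron}, applied to dyadic trees as in \cite{Donoho}. The extrapolated ensemble follows the debiasing of Mondrian forests in \cite{CKU}.

The main new ingredient is Theorem \ref{thm:lower}. The closest results we know are \cite[Theorem 2]{Hang} and the theorem of Xu, Cai and Tan \cite{XCT} that, in one dimension, a minimum leaf size cannot suit two points of different smoothness. Neither covers combinations with data-dependent weights. The classical bounds for linear estimators \cite{DJ} do not apply either, because selecting weights from the data is nonlinear.

Theorem \ref{thm:dominance} is a risk comparison of the kind proved for ridge regression in \cite{DFKU}. Its proof uses a strong converse inequality in the sense of \cite{DI}, here for mixtures of widths on a bounded domain. The rate $n^{-4/(d+4)}$ that appears along the way is familiar from purely random forests \cite{AG,MGS}.

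The weights in $\mathcal E_W$ do not vary with $x$, and this is essential. For $\alpha_K\le2$ the proof of Theorem \ref{thm:upper} uses only the first round of each stage, so the gain in Theorem \ref{thm:gap} is due to local stopping. Further rounds are used only to exploit smoothness above two.

\section{Error Analysis}\label{sec:error}

\subsection{Error Analysis for ABHT}

Fix an integer $\bar j\ge1$. For a dyadic cube $Q$ with $l(Q)\le L$, call the label $j=1$ \emph{admissible}. Call $2\le j\le\min\{\bar j,l(Q)+1\}$ admissible if $Q^{\oplus j\sqrt dh_Q}\subset\X$ and $n_1h_Q^d\ge24\log n$. Although \eqref{eq:select} is a global criterion, it yields an oracle inequality on each dyadic cube.

\begin{proposition}\label{prop:oracle}
Let $\mathcal P$ be a partition of a dyadic cube $Q_0$ into dyadic cubes $Q$ with admissible labels $j_Q$. For every $f$ with $|f|\le1$,
\[
\E\|\fB-f\|_{Q_0}^2\le8\sum_{Q\in\mathcal P}\|(I-\K_{h_Q})^{j_Q}f\|_Q^2+C\,\frac{\#\mathcal P+l(Q_0)}n,
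\]
where $C$ depends only on $d$ and $\bar j$.
\end{proposition}

The approximation error depends only on the smoothness nearby.

\begin{proposition}\label{prop:approx}
Let $f\in\F$, $x\in\X$ and $\{x\}^{\oplus j^*\sqrt dh}\cap\X\subset B_k$. If $\alpha_k>1$, this ball lies in $\X$. In all cases,
\[
\bigl|(I-\K_h)^{\lceil\alpha_k/2\rceil}f(x)\bigr|+\Bigl|f(x)-\sum_ib_i\K_{h/i}f(x)\Bigr|\le Ch^{\alpha_k}.
\]
\end{proposition}

\subsection{Error Analysis for Parallel Ensembles}

At any scale $s$, an HT regressor retains nearly the same fraction of a suitably randomized signal in one place as it retains of the noise in another. This relation is linear, so every combination of regressors inherits it. An ensemble must therefore either miss the signal or reproduce the noise.

\begin{proposition}\label{prop:tradeoff}
Let Assumption \ref{as:smooth} hold and fix a cube $V\subset\X$, on which the constants may depend. Let $U\subset\Delta B_k$ be a nonempty union of cubes of side $w$ with disjoint interiors. Let $s\le w$ satisfy $ns^d\ge6\log n$, and put
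\[
S=n\mu(U)s^{2\alpha_k},\qquad\rho=(\log n)^{3/2}\bigl(\sqrt{s/w}+S^{-1/2}+S^{1/2}s^d\bigr).
\]
If $1\le W\le c/\rho$, there is an $f\in\F$ such that, with probability at least $1-C/n$, every $g\in\mathcal E_W$ satisfies
\[
\|g-f\|_U^2\ge c\,\mu(U)s^{2\alpha_k}\qquad\text{or}\qquad\|g-f\|_V^2\ge\frac c{ns^d}.
\]
\end{proposition}

For averaging ensembles, a mixture of widths can be reduced to a single effective width, whatever the target.

\begin{proposition}\label{prop:converse}
For each averaging ensemble there is an $h_*\in(0,1]$ with the following properties. For every $f$ with $|f|\le1$, the risk $\mathcal R=\E\|\fE-f\|^2$ satisfies
\begin{equation}\label{eq:sat}
\frac1{nh_*^d}+h_*^4\|f-\bar f\|^2\le C\mathcal R.
\end{equation}
Moreover, for $\eta\in(0,1/4]$ and $h\le\min\{h_*,\eta/(8\sqrt d)\}$,
\begin{equation}\label{eq:converse}
\|(I-\K_h)f\|_{\X_\eta}^2\le C_\eta\mathcal R.
\end{equation}
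\end{proposition}

\section{Illustrative Examples}\label{sec:examples}

\paragraph{A thin rough region.} Take $d=1$, $\alpha_1=1/2$, $\alpha_2=1$, and let $B_2$ be the centred interval of length $1-n^{-1/6}$. Then $w_1\asymp n^{-1/6}$ and $s_1=n^{-5/12}$, so Assumption \ref{as:thick} holds with $\kappa=1/5$ for large $n$. ABHT has worst-case excess risk $O(n^{-2/3})$. The best parallel ensemble, chosen with hindsight, has worst-case excess risk of order $n^{-7/12}$.

\paragraph{One fixed target.} Fix regions $\Delta B_k$ with nonempty interiors and exponents $\alpha_k\le1$, as in \cite{Hang}. Let
\[
f(x)=\sum_k\chi_k(x)|x-x_k|^{\alpha_k},
\]
where $\chi_k$ is smooth with compact support in the interior of $\Delta B_k$, and $\chi_k(x_k)\ne0$. After multiplication by a small constant, $f\in\F$. Its H\"older exponent on $B_k$ is exactly $\alpha_k$.

\begin{corollary}\label{cor:fixed}
For this $f$ and every $\delta>0$ there is a $c=c(f,\sigma,\delta)>0$ such that, for all $n\ge4$ and all averaging ensembles,
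\[
\E\|\fE-f\|^2\ge c\,n^{\frac d{d+4}-\delta}\;\E\|\fB-f\|^2.
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

Besides the inequalities of Hoeffding and McDiarmid, we use the following standard results.
\begin{itemize}
\item \emph{Chernoff bounds.} A binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$. One with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/3}$.
\item \emph{Negative association} \cite{DR}. Multinomial counts satisfy $\E\prod_A\psi_A(N_A)\le\prod_A\E\psi_A(N_A)$ if the functions $\psi_A\ge0$ are all nondecreasing or all nonincreasing. Hence Hoeffding's inequality applies to $\sum_Ac_A\one\{N_A>0\}$ when the $c_A$ have a common sign.
\item \emph{Hanson--Wright inequality} \cite{RV}. For a fixed matrix $M$ with Frobenius norm $\|M\|_F$ and $\tau\ge1$, the noise vector satisfies $|\varepsilon^\top M\varepsilon-\sigma^2\operatorname{tr}M|\le C\tau\|M\|_F$ with probability at least $1-2e^{-\tau}$.
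\item \emph{Assouad's lemma} \cite[Section 2.7]{Tsybakov}. Let $e_1,\dots,e_J$ be orthonormal and consider the targets $\theta\sum_j\pm e_j$. If changing one sign changes the law of the sample by a bounded Kullback--Leibler divergence, every estimator has excess risk at least $cJ\theta^2$ on one of these targets.
\end{itemize}

Fix a smooth function $\varphi$ supported in the unit ball with $\int\varphi^2=1$. For $s\le1$ put $\varphi_u(x)=s^{-d/2}\varphi((x-u)/s)$. Suppose the supports of $\varphi_{u_1},\dots,\varphi_{u_J}$ lie in $\Delta B_k$ and cover no point more than $4^d$ times. Then, for a small constant $c_0$ and all choices of signs,
\begin{equation}\label{eq:bumps}
\theta\sum_j\pm\varphi_{u_j}\in\F,\qquad\theta=c_0s^{\alpha_k+d/2}.
\end{equation}
Indeed, this function vanishes on $B_{k+1}$, and its derivatives of order $q$ are $O(c_0s^{\alpha_k-q})$. For $i\le k$ and $q=\lceil\alpha_i\rceil-1$, the remainder of its Taylor polynomial of degree $q$ at distance $t$ is therefore at most $Cc_0s^{\alpha_k}\min\{(t/s)^q,(t/s)^{q+1}\}\le Cc_0t^{\alpha_i}$.

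\subsection{Proofs Related to ABHT}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
\emph{Step 1: one cell.} Let $\mu_1$ be the empirical measure of the training points and let $\bar\mu=\mu+\mu_1$. Fix a transform and a bounded function $g$, and let $\delta_A$ be the value of $\hP_H(g+\varepsilon)-\Pi_Hg$ on the cell $A$. Given $N_A$, the points in $A$ are independent and uniform. Thus $\E[\delta_A^2\mid N_A]\le2(1+\|g\|_\infty^2)/(N_A+1)$, also when $N_A=0$. Since $\E(N_A+1)^{-1}\le1/(n_1\mu(A))$, we get
\begin{equation}\label{eq:cell}
\E\bigl[\bar\mu(A)\delta_A^2\bigr]\le4(1+\|g\|_\infty^2)/n_1.
\end{equation}

\emph{Step 2: the boosting recursion.} Let $j$ be admissible for $Q$, and write $l=l(Q)$ and $h=h_Q$. We claim that
\begin{equation}\label{eq:rounds}
\E\|F^{\mathrm c}_{l,j}-f\|_Q^2\le2\|(I-\K_h)^jf\|_Q^2+C/n.
\end{equation}
Put $\widehat\K_i=n^{-1}\sum_t\hP_{H_{l,i,t}}$, $f_i=(I-\K_h)^if$ and $e_i=f-F_{l,i}-f_i$. Then $|f_i|\le2^i$, $e_0=0$, and
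\[
e_i=e_{i-1}-\widehat\K_ie_{i-1}-\zeta_i,\qquad\zeta_i=\widehat\K_i(f_{i-1}+\varepsilon)-\K_hf_{i-1}.
\]
Let $Q^{(i)}=Q^{\oplus(j-i)\sqrt dh}\cap\X$, and let $\|\cdot\|_{(i)}$ be the norm of $L_2(Q^{(i)},\bar\mu)$.

The function $\zeta_i$ is the average over $t$ of the cell errors of Step 1, plus $n^{-1}\sum_t\Pi_{H_{l,i,t}}f_{i-1}-\K_hf_{i-1}$. Each transform has at most $C$ cells meeting $Q^{(i)}$. The second part is independent of the data and has mean square at most $C/n$ at each point. Convexity and \eqref{eq:cell} therefore give $\E\|\zeta_i\|_{(i)}^2\le C/n$. Clipping does not increase the error, so \eqref{eq:rounds} follows for $j=1$.

For $j\ge2$, every cell of round $i$ that meets $Q^{(i)}$ is full and lies in $Q^{(i-1)}$. Outside an event of probability $Cne^{-n_1h^d/8}\le C/n^2$, all these cells satisfy $\mu_1(A)\ge\mu(A)/2$, and hence $\bar\mu(A)\le3\mu_1(A)$. Jensen's inequality within each cell then gives $\|\widehat\K_ie_{i-1}\|_{(i)}\le\sqrt3\|e_{i-1}\|_{(i-1)}$. Consequently
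\[
\|e_j\|_Q\le\sum_{i\le j}(1+\sqrt3)^{j-i}\|\zeta_i\|_{(i)}.
\]
On the exceptional event the clipped squared error is at most $4$. This proves \eqref{eq:rounds}.

\emph{Step 3: selection.} Condition on the training points and the transforms. For $|g|\le1$ let
\[
\mathcal V(g)=\sum_{i\text{ in the validation set}}\one_{Q_0}(X_i)\bigl[(Y_i-g(X_i))^2-(Y_i-f(X_i))^2\bigr].
\]
Each summand has the form $u^2-2\varepsilon u$, where $u=\one_{Q_0}(X)(g-f)(X)\in[-2,2]$. We have $\E[e^{-(u^2-2\varepsilon u)/4}\mid X]\le e^{-u^2/8}\le1-u^2/16$. Therefore
\begin{equation}\label{eq:mgf}
\E\exp\bigl(n_2\|g-f\|_{Q_0}^2/16-\mathcal V(g)/4\bigr)\le1.
\end{equation}

Let $l_0=l(Q_0)$, and let $\mathcal T_0$ be the part of a tree $\mathcal T$ consisting of subcubes of $Q_0$. On $Q_0$, the function $F_{\mathcal T}$ is determined by $\mathcal T_0$ and by the predictor inherited from the strict ancestors of $Q_0$. There are at most $(l_0+1)^2$ possible inherited predictors.

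A nonempty $\mathcal T_0$ has a prefix code of length at most $2^{d+1}|\mathcal T_0|$: in depth-first order, spend $2^d$ bits on the children of each node $Q$ and $j_Q+1$ bits on its label. By Kraft's inequality, $\sum_{\mathcal T_0}e^{-2^{d+1}|\mathcal T_0|}\le2$, including the empty tree. Summing \eqref{eq:mgf} with these weights and applying Jensen's inequality gives
\begin{equation}\label{eq:kraft}
\frac{n_2}{16}\,\E\|\fB-f\|_{Q_0}^2\le\frac14\,\E\bigl[\mathcal V(\fB)+2^{d+3}|\widehat{\mathcal T}_0|\bigr]+\log\bigl(2(l_0+1)^2\bigr).
\end{equation}

Let $g_{\mathcal P}=\sum_{Q\in\mathcal P}\one_QF^{\mathrm c}_{l(Q),j_Q}$. Modify $\widehat{\mathcal T}$ by deleting $\widehat{\mathcal T}_0$, inserting the cubes of $\mathcal P$ with their labels, and inserting all missing ancestors with label zero. The prediction becomes $g_{\mathcal P}$ on $Q_0$ and is unchanged elsewhere. By the minimality of $\widehat{\mathcal T}$,
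\[
\mathcal V(\fB)+2^{d+3}|\widehat{\mathcal T}_0|\le\mathcal V(g_{\mathcal P})+2^{d+3}\bigl((2+\bar j)\#\mathcal P+l_0\bigr).
\]
Insert this in \eqref{eq:kraft} and use $\E\mathcal V(g_{\mathcal P})=n_2\|g_{\mathcal P}-f\|_{Q_0}^2$. Removing the conditioning and applying \eqref{eq:rounds} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
If $\alpha_k\le1$, each operator averages $f$ over points of $B_k$ within distance $\sqrt dh$ of $x$, and the bound is immediate.

If $\alpha_k>1$, the ball is connected and misses $\partial\X$, so it lies in $B_k$. We may thus use the convolutions \eqref{eq:conv}. Since $Z$ is symmetric, $\K_h^\circ$ acts on polynomials as $I+h^2D_2+h^4D_4+\cdots$, where $D_{2p}$ is a homogeneous differential operator of order $2p$ with constant coefficients. Hence both operators in the statement annihilate $p_x$. Each of them integrates against a signed measure of bounded total variation on the ball, where $|f-p_x|\le Ch^{\alpha_k}$.
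\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Cover $V$ by the dyadic cubes $Q_0$ that meet it, at a fixed depth where their diameter is at most $\eta/2$. Partition each $Q_0$ into dyadic cubes of side in $(\hh_k/2,\hh_k]$, labelled $\lceil\alpha_k/2\rceil$. For $n\ge n_0(\eta)$ the labels are admissible and Proposition \ref{prop:approx} applies on $Q_0$. Proposition \ref{prop:oracle} bounds the risk on $Q_0$ by $C(\mu(Q_0)r_k+l(Q_0)/n)\le C\mu(Q_0)r_k$. Now sum over $Q_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\sum_k\mathcal N_k\ge1$ and the risk is at most $4$, it suffices to prove the first bound for $n\ge n_0$. Starting from $\X$, split a dyadic cube $Q$ whenever, for some $k$, we have $h_Q>\hh_k$ and $Q^{\oplus j^*\sqrt dh_Q}$ meets $\Delta B_k$. At most $C\sum_k\mathcal N_k$ cubes are split. The final partition $\mathcal P$ therefore has $\#\mathcal P\le C\sum_k\mathcal N_k$.

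For $Q\in\mathcal P$, let $k$ be the least index such that $Q^{\oplus j^*\sqrt dh_Q}$ meets $\Delta B_k$. Then $\hh_1/2<h_Q\le\hh_k$, and the part of this neighbourhood in $\X$ lies in $B_k$. By Proposition \ref{prop:approx}, the label $\lceil\alpha_k/2\rceil$ is admissible for $n\ge n_0$, and the squared approximation error on $Q$ is at most $Ch_Q^{2\alpha_k+d}\le C/n$. Proposition \ref{prop:oracle} gives the first bound.

Under Assumption \ref{as:thick}, \eqref{eq:thick} shows that at most $Cm_k(h^{-d}+w_k^{-d})$ dyadic cubes of side $h$ meet $\Delta B_k$. Since $w_k\ge n^\kappa\hh_k$,
\[
\mathcal N_k\le Cm_k(\hh_k^{-d}+w_k^{-d}\log n)\le Cnm_kr_k.
\]

For the minimax bound take $s=\hh_k$ in \eqref{eq:bumps}, with $J\asymp m_k\hh_k^{-d}$ disjoint supports in $U_k$. Then $\theta^2=c_0^2/n$, and one sign change has divergence $2c_0^2/\sigma^2$. Assouad's lemma gives the bound $cJ/n\asymp m_kr_k$. It remains to maximize over $k$.
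\end{proof}

\subsection{Proofs Related to Parallel Ensembles}

\subsubsection{Two Lemmas on HT Regressors}

Let $\tau\ge\log n$. Call a cell \emph{large} if $n\mu(A)\ge16\tau$, and let $\mathcal G_H$ be the event that $N_A\ge n\mu(A)/2$ for all large cells of $H$. It fails with probability at most $ne^{-2\tau}\le e^{-\tau}$.

For $\psi\in L_2(\X)$ we can write $\langle\hP_Hy,\psi\rangle=\sum_iv_i(\psi)y_i$, where $v_i(\psi)=N_A^{-1}\int_A\psi$ and $A=A_H(X_i)$. On $\mathcal G_H$,
\begin{equation}\label{eq:weights}
\frac{\mu(A)}{\max\{N_A,1\}}\le\frac{16\tau}n\quad\text{for all cells},\qquad\sum_iv_i(\psi)^2\le\frac{16\tau}n\|\psi\|^2.
\end{equation}
The second bound follows from the first by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:linear}
For fixed $H$, $\psi$ and $|g|\le1$, with probability at least $1-Ce^{-\tau}$,
\[
|\langle\hP_Hg-\tP_Hg,\psi\rangle|+|\langle\hP_H\varepsilon,\psi\rangle|\le C\tau\|\psi\|/\sqrt n.
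\]
\end{lemma}

\begin{proof}
Let $g_A$ be the mean of $g$ on $A$ and let $c_A=g_A\int_A\psi$. The first inner product equals
\[
\sum_iv_i(\psi)\bigl(g(X_i)-g_{A_H(X_i)}\bigr)+\sum_Ac_A\bigl(\one\{N_A>0\}-(1-q_A)\bigr).
\]
Given the cell of each sample point, the first sum and $\sum_iv_i(\psi)\varepsilon_i$ have independent centred sub-Gaussian terms. By \eqref{eq:weights} both satisfy the required bound.

On $\mathcal G_H$, the large cells contribute at most $e^{-16\tau}\|\psi\|$ to the second sum. The other cells satisfy $\sum c_A^2\le16\tau\|\psi\|^2/n$. Split them according to the sign of $c_A$, and apply Hoeffding's inequality to each group by negative association.
\end{proof}

The next lemma reduces all transforms to polynomially many.

\begin{lemma}\label{lem:net}
There is a deterministic set $\mathcal H_n$ of at most $n^C$ transforms with the following property. With probability at least $1-C/n$, for every transform $H$ some $H'\in\mathcal H_n$ satisfies $\|\hP_HY-\hP_{H'}Y\|\le C(\log n)/\sqrt n$.
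\end{lemma}

\begin{proof}
We may assume that $n$ is large and work on the event $\max_iY_i^2\le C\log n$.

If $h\le n^{-2}$, the occupied cells have total volume at most $1/n$, so $\|\hP_HY\|^2\le C(\log n)/n$. One transform of width $n^{-2}$ serves for all such $H$. If $h>2\sqrt d$, at most one grid hyperplane in each direction meets $\X$, and a transform of width $2\sqrt d$ induces the same cells.

The remaining transforms are affine maps with coefficients of size $O(n^2)$. Choose $n^C$ of them such that every remaining $H$ is within $n^{-3}$ of a chosen $H'$, uniformly on $\X$. Let $E_{H'}$ be the set of $x\in\X$ where some coordinate of $H'(x)$ is within $n^{-3}$ of an integer. Then $\lfloor H\rfloor=\lfloor H'\rfloor$ on $\X\setminus E_{H'}$. If $H'$ has width $h'$, the set $E_{H'}$ is covered by $C/h'$ slabs of thickness $2h'n^{-3}$, so $\mu(E_{H'})\le Cn^{-3}$.

The probability that $E_{H'}$ contains at least $m$ sample points is at most $(Cn^{-2})^m$. Take a large constant $m$ and $\tau=C\log n$. With probability at least $1-C/n$, for all $H'\in\mathcal H_n$ the event $\mathcal G_{H'}$ holds and $E_{H'}$ contains fewer than $m$ points.

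On this event fewer than $m$ points receive different indices under $H$ and $H'$. The fitted values therefore differ for at most $2m$ indices. If $A$ is the cell of $H'$ with such an index, they differ by at most $Cm\max_i|Y_i|/\max\{N_A,1\}$. By \eqref{eq:weights}, the squared distance of the two regressors is at most $C(\log n)(n^{-3}+\tau/n)$.
\end{proof}

\subsubsection{Ensembles Chosen with Hindsight}

\begin{proof}[Proof of Proposition \ref{prop:tradeoff}]
We construct a linear functional that is close to one at $f$ and close to zero at every HT regressor. Take $\tau=C\log n$ so large that $\#\mathcal H_n\,e^{-\tau}\le1/n$. The hypothesis $\rho\le c$ makes $s/w$ as small as we need. Note also that $n^{-1/2}\le s^{d/2}\le\sqrt{s/w}$.

The \emph{core} of a cube is the concentric cube whose side is the largest multiple of $s$ not exceeding half the original side. Let $U_0$ be the union of the cores of the cubes of $U$, and let $V_0$ be the core of $V$. Each core has side at least $cw$ and is at distance at least $cw$ from the boundary of its cube. Put
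\[
J=\mu(U_0)s^{-d}\asymp\mu(U)s^{-d}\ge(w/s)^d,\qquad J'=\mu(V_0)s^{-d}\asymp s^{-d}.
\]

\emph{Step 1: a transform responds equally on all cores.} Define
\[
\lambda_H(u)=\langle\tP_H\varphi_u,\varphi_u\rangle=\sum_A\frac{1-q_A}{\mu(A)}\langle\one_A,\varphi_u\rangle^2\in[0,1].
\]
We claim that there is a number $\bar\lambda_H$ such that
\begin{equation}\label{eq:gain}
\text{the mean of $\lambda_H$ over each core is }\bar\lambda_H+O(\sqrt{s/w}).
\end{equation}
Let the core have side $\ell\ge cw$.

Suppose first that $h\le\sqrt{sw}$. For $u$ in a core, all cells meeting the support of $\varphi_u$ are full. So on all cores $\lambda_H$ agrees with one $[0,1]$-valued function that is periodic under the lattice of $H$. Let $\bar\lambda_H$ be its mean over a bin. The bins crossing the boundary of the core occupy a fraction $O(h/\ell)$ of it, which gives \eqref{eq:gain}.

If $h>\sqrt{sw}$, take $\bar\lambda_H=0$. Young's inequality gives $\int_{\R^d}\langle\one_A,\varphi_u\rangle^2du\le Cs^d\mu(A)$. At most $C(1+\ell/h)^d$ cells are within distance $s$ of the core. The mean is thus at most $C(s/\ell+s/h)^d\le C\sqrt{s/w}$.

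\emph{Step 2: the signal.} Divide $U_0$ into $J$ cubes of side $s$. Draw $u_j$ uniformly from the $j$-th cube and draw uniform signs $\omega_j$, independently of each other and of the design and noise. Put
\[
\phi=\sum_j\omega_j\varphi_{u_j},\qquad f=\theta\phi,
\]
with $\theta$ from \eqref{eq:bumps}. Then $f\in\F$, the function $\phi$ is supported in $U$, $\|\phi\|_\infty\le Cs^{-d/2}$, $\|\phi\|^2\le CJ$, and $n\theta^2J\asymp S$.

The quantities $\|\phi\|^2$ and $\langle\tP_H\phi,\phi\rangle$ have means $J$ and $s^{-d}\int_{U_0}\lambda_H$. Changing one pair $(\omega_j,u_j)$ changes $\phi$ by $O(s^{d/2})$ in $L_1$. Since $\tP_H$ is self-adjoint and contracts the supremum norm, both quantities change by at most $C$. By McDiarmid's inequality, each is within $C\sqrt{\tau J}$ of its mean with probability at least $1-2e^{-\tau}$.

Now apply Lemma \ref{lem:linear} conditionally on $\phi$, with $g=f$ and $\psi=\phi$, and use \eqref{eq:gain}. With probability at least $1-C/n$, for all $H\in\mathcal H_n$,
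\begin{equation}\label{eq:signal}
\frac{\langle f,\phi\rangle}{\theta J}=1+O(\rho),\qquad
\frac{\langle\hP_HY,\phi\rangle}{\theta J}=\bar\lambda_H+O\Bigl(\sqrt{\frac sw}+\sqrt{\frac\tau J}+\frac\tau{\sqrt S}\Bigr)=\bar\lambda_H+O(\rho).
\end{equation}

\emph{Step 3: the noise.} Define
\[
G_y(x)=s^{-d}\int_{V_0}\varphi_u(x)\varphi_u(y)\,du,\qquad\xi=\frac1n\sum_i\varepsilon_iG_{X_i}.
\]
We have $|G_y(x)|\le s^{-d}$, and $G_y(x)=0$ unless $x\in V$ and $|x-y|\le2s$. So $\xi$ is supported in $V$, and $\|G_y\|^2\le Cs^{-d}$.

Since $ns^d\ge6\log n$, with probability at least $1-C/n$ each cube of the grid $s\mathbb Z^d$ contains at most $2ns^d$ sample points and all the events $\mathcal G_H$, $H\in\mathcal H_n$, hold. On this event,
\begin{equation}\label{eq:bessel}
\sum_i\langle G_{X_i},\psi\rangle^2\le Cs^{-d}\sum_i\int_{|x-X_i|\le2s}\psi(x)^2\,dx\le Cn\|\psi\|^2\qquad\text{for all }\psi\in L_2(\X).
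\end{equation}
The support of $f$ meets at most $CJ$ grid cubes, so $\sum_if(X_i)^2\le CS$. By \eqref{eq:weights} this gives $\|\hP_Hf\|^2\le C\tau S/n$. Also $\|f\|^2\le CS/n$.

Condition on $\phi$ and on such a design. Each of the following three bounds fails with probability at most $Ce^{-\tau}$.

(a) By \eqref{eq:bessel} and the sub-Gaussian tail bound,
\[
|\langle f,\xi\rangle|+|\langle\hP_Hf,\xi\rangle|\le C\tau\sqrt S/n.
\]

(b) The quadratic form $\|\xi\|^2$ in $\varepsilon$ has a positive semidefinite matrix with trace at most $Cs^{-d}/n$. By \eqref{eq:bessel} its operator norm is at most $C/n$, so its Frobenius norm is at most $Cs^{-d/2}/n$. Since $\tau s^{d/2}\le C$, the Hanson--Wright inequality gives
\[
\|\xi\|^2\le C/(ns^d).
\]

(c) We have $\langle\hP_H\varepsilon,\xi\rangle=\varepsilon^\top M\varepsilon$ with $M_{ii'}=v_{i'}(G_{X_i})/n$. By \eqref{eq:weights}, $\|M\|_F^2\le C\tau s^{-d}/n^2$. Hence
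\[
|\langle\hP_H\varepsilon,\xi\rangle-\sigma^2\operatorname{tr}M|\le C\tau^{3/2}s^{-d/2}/n.
\]

To evaluate the trace, remove the conditioning and put $\Gamma(y)=(\Pi_HG_y)(y)$. This function is deterministic, and $|\Gamma|\le s^{-d}$. From the definitions,
\[
n\operatorname{tr}M=\langle\hP_H\Gamma,1\rangle,\qquad
\langle\tP_H\Gamma,1\rangle=\sum_A\frac{1-q_A}{\mu(A)}\int_A\int_AG_y(x)\,dx\,dy=s^{-d}\int_{V_0}\lambda_H.
\]
Lemma \ref{lem:linear}, applied to $s^d\Gamma$ and $\psi=1$, and \eqref{eq:gain} show that $n\operatorname{tr}M/J'=\bar\lambda_H+O(\sqrt{s/w}+\tau/\sqrt n)$ with probability at least $1-Ce^{-\tau}$. Together with (a) and (c), we obtain that with probability at least $1-C/n$, for all $H\in\mathcal H_n$,
\begin{equation}\label{eq:noise}
\frac{n\langle f,\xi\rangle}{\sigma^2J'}=O(\rho),\qquad\frac{n\langle\hP_HY,\xi\rangle}{\sigma^2J'}=\bar\lambda_H+O(\rho).
\end{equation}

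\emph{Step 4: separation.} Consider the linear functional
\[
\Lambda(g)=\frac{\langle g,\phi\rangle}{\theta J}-\frac{n\langle g,\xi\rangle}{\sigma^2J'}.
\]
By (b) and $\|\phi\|^2\le CJ$,
\begin{equation}\label{eq:norm}
|\Lambda(g)|\le C\sqrt{n/S}\,\|g\|_U+C\sqrt{ns^d}\,\|g\|_V.
\end{equation}
Subtracting \eqref{eq:noise} from \eqref{eq:signal} gives $\Lambda(f)\ge1-C\rho$ and $|\Lambda(\hP_HY)|\le C\rho$ for $H\in\mathcal H_n$. By Lemma \ref{lem:net} and \eqref{eq:norm}, the last bound extends to all transforms, because $(\log n)(S^{-1/2}+s^{d/2})\le\rho$.

Hence every $g\in\mathcal E_W$ satisfies $\Lambda(f-g)\ge1-C(W+1)\rho\ge1/2$. One of the two terms on the right of \eqref{eq:norm}, applied to $f-g$, is then at least $1/4$. This is the claimed alternative.

The total failure probability over $\phi$, the design and the noise is at most $C/n$. By Fubini's theorem the same bound holds for some fixed value of $\phi$.
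\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $k$ minimize $s_k$. Apply Proposition \ref{prop:tradeoff} with $U=U_k$, $V=\X$ and $s=s_k$. Then $S\asymp s^{-d}$ and $s\le s/w_k\le n^{-\kappa}$, so $\rho\le C(\log n)^{3/2}n^{-\kappa/2}$. Also $ns^d\ge1/r_k\ge6\log n$ for $n\ge n_0$. The hypotheses therefore hold for $W\le n^{\kappa/3}$, and either alternative gives $\|g-f\|^2\ge c\Psi_n$.

For the converse, a transform of width $h/i$ has at most $Ch^{-d}$ cells when $h\le1$. The bound \eqref{eq:cell} for the full sample, and the bound $C/n$ on the pointwise variance due to the random transforms, give
\begin{equation}\label{eq:extra}
\E\Bigl\|g_h-\sum_ib_i\K_{h/i}f\Bigr\|^2\le\frac C{nh^d}.
\end{equation}
At each $x$, apply Proposition \ref{prop:approx} with the least $k$ such that the ball meets $\Delta B_k$. For $h=\min_ks_k$, \eqref{eq:thick} bounds the squared approximation error by
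\[
C\sum_k\mu\bigl(\Delta B_k^{\oplus j^*\sqrt dh}\bigr)h^{2\alpha_k}\le C\sum_km_ks_k^{2\alpha_k}\le C\Psi_n.
\]
Since $1/(nh^d)=\Psi_n$, the result follows.
\end{proof}

\subsubsection{Averaging Ensembles}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Let $\nu$ be the probability measure that puts mass $a_t$ at $h_t$, and let $\nu_l=\nu((2^{-l-1},2^{-l}])$ for $0\le l\le L$. Define
\[
D=\sum_l\nu_l^22^{ld},\qquad h_*=\tfrac12(8D)^{-1/d},\qquad p=\int h^2\,d\nu(h),\qquad\A=\int(I-\K_h)\,d\nu(h).
\]
The Cauchy--Schwarz inequality gives $D\ge1/2$ and $\nu((0,h_*))^2\le2D(2h_*)^d=1/4$. Thus
\begin{equation}\label{eq:median}
\nu([h_*,1])\ge1/2,\qquad p\ge h_*^2/2.
\end{equation}

\emph{Step 1: bias and variance.} Write $\fE(x)=\sum_i\ell_i(x)Y_i$. Independence of the noise gives $\mathcal R\ge\sigma^2\sum_i\int\E\ell_i(x)^2dx$. For a cell $A$ containing $y$,
\[
\E[N_A^{-1}\mid X_i=y]=\frac{1-q_A}{n\mu(A)}\ge\frac{1-e^{-1}}{nh^d},
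\]
because the middle expression decreases with $\mu(A)\le h^d$ and $nh^d\ge1$. A random transform separates $x$ and $y$ with probability at most $\sqrt d|x-y|/h$. Therefore
\[
\E[\ell_i(x)\mid X_i=y]\ge\frac cn\sum_l\nu_l2^{ld}\,\one\{|x-y|\le2^{-l}/(4\sqrt d)\}.
\]
Square this, drop the nonnegative cross terms, and integrate over $x$ and $y$. By Jensen's inequality, $\mathcal R\ge cD/n\asymp1/(nh_*^d)$.

Next we remove the effect of empty cells from the bias. At most $Ch^{1-d}$ cells are not full, and $\mu(A)q_A\le1/n$ for every cell. So for $h\in(2^{-l-1},2^{-l}]$,
\[
\|\E\tP_Hf-\K_hf\|^2\le\E\sum_A\mu(A)q_A^2\le e^{-2nh^d}+\frac{Ch^{1-d}}n\le C\,\frac{2^{ld}}n\Bigl(\frac{2^{ld}}n+2^{-l}\Bigr).
\]
The last bracket has a bounded sum over $l\le L$. Since $\E\fE=\sum_ta_t\E\tP_{H_t}f$, the triangle and Cauchy--Schwarz inequalities give $\|f-\E\fE-\A f\|^2\le CD/n$. As $\|f-\E\fE\|^2\le\mathcal R$, we obtain
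\begin{equation}\label{eq:Af}
\|\A f\|^2\le C\mathcal R.
\end{equation}

\emph{Step 2: a Poincar\'e inequality.} The operator $\K_h$ has the symmetric Markov kernel
\[
k_h(x,y)=\E\bigl[\one\{y\in A_H(x)\}/\mu(A_H(x))\bigr].
\]
It vanishes for $|x-y|>\sqrt dh$ and is at least $h^{-d}/2$ for $|x-y|\le h/(2\sqrt d)$. Divide $\X$ into $m^d$ equal cubes $Q$, where $m=\lceil4d/h\rceil$, and let $g_Q$ be the mean of a function $g$ on $Q$. Keeping only pairs of points in equal or adjacent cubes gives
\begin{align*}
\langle g,(I-\K_h)g\rangle&=\frac12\iint k_h(x,y)(g(x)-g(y))^2\,dx\,dy\\
&\ge c\sum_Q\|g-g_Q\|_Q^2+cm^{-d}\sum_{Q\sim Q'}(g_Q-g_{Q'})^2\ \ge\ ch^2\|g-\bar g\|^2.
\end{align*}
The last step uses the spectral gap $2(1-\cos(\pi/m))$ of the grid graph.

Put $f^0=f-\bar f$, so that $\A f^0=\A f$. Integrating over $\nu$ gives $cp\|f^0\|^2\le\langle f^0,\A f^0\rangle\le\|f^0\|\|\A f\|$. Hence
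\begin{equation}\label{eq:poincare}
p\|f^0\|\le C\|\A f\|,\qquad p\langle f^0,\A f^0\rangle\le C\|\A f\|^2.
\end{equation}
With \eqref{eq:median} and Step 1, this proves \eqref{eq:sat}.

\emph{Step 3: localization.} From now on the constants may depend on $\eta$. Let $h_\eta=\eta/(8\sqrt d)$, and extend functions on $\X$ by zero. For $h\le h_\eta$, the operators $\K_h$ and $\K_h^\circ$ agree on functions supported in $\X_{\eta/4}$.

Choose a smooth $\chi$ with values in $[0,1]$ that equals one on $\X_{\eta/2}$ and is supported in $\X_{\eta/4}$. We have $|(I-\K_h)\chi|\le Ch^2$, by the symmetry of $Z$ if $h\le h_\eta$ and trivially otherwise. Thus $|\A\chi|\le Cp$. With $u=\chi f^0$ and $k_\nu=\int k_h\,d\nu$,
\[
\A u(x)=\chi(x)\A f(x)+f^0(x)\A\chi(x)-\int k_\nu(x,y)\bigl(\chi(x)-\chi(y)\bigr)\bigl(f^0(x)-f^0(y)\bigr)\,dy.
\]
Since $\int k_\nu(x,y)(\chi(x)-\chi(y))^2dy\le Cp$, the Cauchy--Schwarz inequality bounds the squared norm of the last term by $Cp\langle f^0,\A f^0\rangle$. By \eqref{eq:poincare}, $\|\A u\|\le C\|\A f\|$.

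Let $\A^\circ=\int(I-\K_h^\circ)\,d\nu$. Because $\nu((h_\eta,1])\le Cp$, we get
\[
\|\A^\circ u\|_{\R^d}\le\|\A u\|+Cp\|u\|\le C\|\A f\|.
\]

\emph{Step 4: Fourier comparison.} The multiplier of $I-\K_h^\circ$ at frequency $\omega$ is $1-\E\cos(h\,\omega\cdot Z)$. Since $Z$ is bounded and has a density, this is of order $\min\{1,h^2|\omega|^2\}$. By \eqref{eq:median}, the multiplier of $\A^\circ$ is at least $c\min\{1,h_*^2|\omega|^2\}$. For $h\le\min\{h_*,h_\eta\}$, Plancherel's theorem now gives
\[
\|(I-\K_h)f\|_{\X_\eta}=\|(I-\K_h^\circ)u\|_{\X_\eta}\le C\|\A^\circ u\|_{\R^d}\le C\|\A f\|.
\]
With \eqref{eq:Af} this proves \eqref{eq:converse}.
\end{proof}

\subsection{Proofs Related to Sections \ref{sec:compare} and \ref{sec:examples}}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Part (i) follows from Theorems \ref{thm:upper} and \ref{thm:lower}, since $\Phi_n\le Km_{k^*}r_{k^*}$ and $\Psi_n\ge m_{k^*}^{d/(2\alpha_{k^*}+d)}r_{k^*}$.

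The first bound in (ii) follows by summing Proposition \ref{prop:local} over $k$. For the second, put $t_k=d/(2\alpha_k+d)-d/(2\alpha_K+d)$, so that $r_k/r_K=n^{t_k}$. Choose $k<K$ and $t$ with
\[
0<t\le t_k,\qquad t<\frac d{2\alpha_k+2d}.
\]
Apply Proposition \ref{prop:tradeoff} with $U=V_k$, $V=V_K$ and $s=n^{-(1-t)/(2\alpha_k+d)}$. Here $S\asymp n^ts^{-d}$. The second condition on $t$ makes $Ss^{2d}\asymp n^ts^d$ a negative power of $n$, so $\rho\to0$. Moreover,
\begin{equation}\label{eq:balance}
\frac1{ns^dr_K}=n^{t_k-t}\,\frac{s^{2\alpha_k}}{r_k}\ge\frac{s^{2\alpha_k}}{r_k}=n^{\frac{2\alpha_kt}{2\alpha_k+d}}.
\end{equation}
Either alternative of the proposition therefore gives $\mathcal L(g,f)\ge cn^{2\alpha_kt/(2\alpha_k+d)}$.

The choice $t=t_k$ is allowed exactly when $d(2\alpha_K+d)<(2\alpha_k+d)(2\alpha_k+2d)$, which holds if $\alpha_K\le d/2$. Maximizing over $k$ then gives the lower bound with the exponent \eqref{eq:gamma}.

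For the matching upper bound take $h=\min_kn^{-(1-t_k)/(2\alpha_k+d)}$. By Proposition \ref{prop:approx}, \eqref{eq:extra}, and \eqref{eq:balance} with $t=t_k$,
\[
\E\,\mathcal L(g_h,f)\le C\sum_k\Bigl(\frac{h^{2\alpha_k}}{r_k}+\frac1{nh^dr_K}\Bigr)\le Cn^\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dominance}]
After decreasing $\eta$, we may assume that it is a power of $1/2$. Let $h$ be the largest power of $1/2$ not exceeding $\min\{h_*,\eta/(16\sqrt d)\}$. Proposition \ref{prop:converse}, applied with $\eta/2$, gives
\[
\|(I-\K_h)f\|_{\X_{\eta/2}}^2+\frac1{nh^d}\le C_\eta\,\E\|\fE-f\|^2.
\]
If $h<2^{-L}$, then $nh^d<1$, and both claims follow from $\|\fB-f\|^2\le4$. Otherwise, apply Proposition \ref{prop:oracle} to each dyadic cube of side $\eta$ in $\X_\eta$, partitioned into cubes of side $h$ with label one. Summing gives the first claim.

If $f$ is constant outside $\X_\eta$, then $(I-\K_h)f=0$ outside $\X_{\eta/2}$. The same argument with $Q_0=\X$ gives the second claim.
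\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Here the constants may depend on $f$. Since $f$ is not constant, minimizing the left side of \eqref{eq:sat} over $h_*$ gives $\E\|\fE-f\|^2\ge cn^{-4/(d+4)}$. It remains to show that $\E\|\fB-f\|^2\le Cn^{-1+\delta}$ for large $n$.

Fix $\bar j>d/(4\delta)$, and let $t_Q$ be the distance from $Q$ to $\{x_1,\dots,x_K\}$. Starting from $\X$, split $Q$ as long as $h_Q>\hh_1$ and $t_Q<n^{1/(4\bar j)}h_Q$. This produces at most $Cn^{d/(4\bar j)}\log n$ cubes.

On a final cube with $h_Q\le\hh_1$, the label one gives squared approximation error at most $Ch_Q^{2\alpha_1+d}\le C/n$. Every other final cube has $h_Q\le n^{-1/(4\bar j)}t_Q$. If its neighbourhood $Q^{\oplus\bar j\sqrt dh_Q}$ leaves $\X$, then $f$ vanishes on that neighbourhood for large $n$, and the label one gives no approximation error.

Otherwise the label $\bar j$ is admissible. The derivatives of $f$ of order $2\bar j$ are $O(t_Q^{-2\bar j})$ on the neighbourhood. As in Proposition \ref{prop:approx}, we get $|(I-\K_{h_Q})^{\bar j}f|\le C(h_Q/t_Q)^{2\bar j}\le Cn^{-1/2}$ on $Q$. Proposition \ref{prop:oracle} now bounds the risk by $Cn^{-1+d/(4\bar j)}\log n$.
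\end{proof}

\section{Conclusion}

Under locally varying H\"older smoothness, locally stopped boosting attains the minimax rate $\Phi_n$, while parallel histogram transform ensembles attain only $\Psi_n$, even when tuned with hindsight. Their ratio is the exact order of the advantage first studied in \cite{Hang}. The reason for the gap is that an ensemble whose weights do not depend on location treats signal in one region as it treats noise in another.

Our results assume a uniform design, and they allow exponents above one only in the interior. We have not determined whether Theorem \ref{thm:dominance} holds up to the boundary for all targets, or how large $W$ can be in Theorem \ref{thm:lower}.

\end{document}
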